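# KERNEL REGRESSION WITH SERIALLY CORRELATED ERRORS: A CORRECTED LIMIT THEOREM AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Nadaraya–Watson estimator of a smooth regression function when the design is stationary and the noise is a linear process with absolutely summable coefficients. De Gooijer, Gannoun and Larramendy stated that this estimator is asymptotically normal. As printed, their theorem is false: it puts no restriction on the dependence in the design, and it omits a bias term for kernels with nonzero mean. We prove a corrected version from Chebyshev's inequality and one product of characteristic functions, assuming only two moments of the noise. The design must be independent of the noise process. It may be ergodic with uniformly Lipschitz conditional densities, which includes the i.i.d. case, or mixing at a suitable rate with bounded pair densities. For an arbitrary stationary design, we show that the three conditions checked in the proof are necessary and sufficient for the limit law to hold for every such noise.

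*AMS subject classification:* 62G08, 62G20, 60F05.
*Keywords:* Asymptotic normality, kernel estimator, linear process, random design.

## 1 Introduction

Let $\{X_t,\ t\in\mathbb Z\}$ be a strictly stationary real process with marginal density $f$. We observe $(X_t,Y_t)$ for $1\le t\le n$, where

$$Y_t=m(X_t)+u_t,\qquad u_t=\sum_{j=0}^\infty\lambda_j\epsilon_{t-j}, \tag{1}$$

and the innovations $\epsilon_t$ are i.i.d. with mean zero and variance $\sigma^2$. Fix a point $x$ with $f(x)>0$, a probability density $K$ and a bandwidth $h=h_n>0$. With $K_t=K((x-X_t)/h)$, the kernel estimators of $f(x)$ and $m(x)$ are

$$f_n(x)=\frac1{nh}\sum_{t=1}^nK_t,\qquad m_n(x)=\sum_{t=1}^n\omega_{n,t}Y_t,\qquad \omega_{n,t}=K_t\Big/\sum_{s=1}^nK_s .$$

If all the $K_t$ vanish, we take $\omega_{n,t}=1/n$. Theorem 1 of De Gooijer, Gannoun and Larramendy (1999), henceforth DGL, asserts that

$$\sqrt{nh}\,\{m_n(x)-m(x)\}\xrightarrow{d}N(0,\tau^2v),\qquad \tau^2=\sigma^2\sum_{j=0}^\infty\lambda_j^2,\quad v=\frac{\int K^2}{f(x)}. \tag{2}$$

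This assertion cannot be proved as it stands. The argument of DGL applies Liapounov's theorem to summands that are not independent (their Lemma 2), and it uses $\int yK(y)\,dy=0$ without assuming it (their Lemma 3). Section 4 shows that each gap leads to counterexamples. It also shows that their independence assumption must be understood to concern the whole processes $\{X_t\}$ and $\{u_t\}$.

Valid results of type (2) are available in several settings. Csörgő and Mielniczuk (1999) and Mielniczuk and Wu (2004) studied random designs with short- and long-memory errors. Robinson (2011) treated linear process errors and dependent regressors in a general spatial framework. Kulik and Lorek (2011, Proposition 2.1) covered i.i.d. and long-memory Gaussian designs. They split the error into five terms and used the martingale central limit theorem, together with Hermite expansions in the Gaussian case. For an i.i.d. design and constant $m$, Longla and Peligrad (2018) conditioned on the noise and verified Lindeberg's condition by truncation. All these papers allow some errors more general than (1) with summable coefficients.

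In this paper we split the error into two terms and reduce (2) to three conditions on the weights $\omega_{n,t}$. A single second-moment expansion, together with a bound on pairs of observations, verifies all three. The proof needs no blocking, truncation, martingale central limit theorem or orthogonal expansion. It also dispenses with the bivariate limit theorem, the third moments and the delta method of DGL. For an i.i.d. design independent of the noise, and a kernel with mean zero, it gives (2) under assumptions weaker than theirs. For dependent designs we add a hypothesis. To show that the method loses nothing, we prove that the three conditions hold whenever (2) is valid for all admissible noise processes.

The ingredients are classical. Rewriting a weighted sum of a linear process in terms of its innovations is standard. Our Lemma 1 is an elementary instance of results such as those of Hannan (1973), Peligrad and Utev (1997), Robinson (1997) and Abadir, Distaso, Giraitis and Koul (2014). Using this device conditionally on a random design is also known; compare Robinson (2011). In Lemma 2, centring at conditional densities follows Wu and Mielniczuk (2002) and Laïb and Louani (2010), and the covariance bound under mixing is of the kind used by Bosq (1996). What we add is the short arrangement of the argument, the correction of the statement, and the converse.

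Section 2 lists the assumptions and states the results. Section 3 contains two lemmas and the proofs. Section 4 gives examples and counterexamples.

## 2 Assumptions and statement of the results

We keep the labels of DGL. Their moment assumption (H.1) is not needed, and (H.2) and (K.1) below are weaker than theirs. The assumptions on the design are the addition.

*Assumptions on the stochastic process:*

**(H.2)** The function $m$ is twice differentiable, and $m$, $m'$, $m''$ are bounded. The density $f$ is Lipschitz.

**(H.3)** The processes $\{X_t\}$ and $\{u_t\}$ are independent.

**(H.4)** $\lambda_0=1$ and $\sum_j|\lambda_j|<\infty$.

**(H.5)** The $\epsilon_t$, $t\in\mathbb Z$, are i.i.d. with $E\epsilon_t=0$ and $0<E\epsilon_t^2=\sigma^2<\infty$.

*Assumptions on the design (either one suffices):*

**(D.1)** The process $\{X_t\}$ is ergodic. Given its past, $X_t$ has a density $q_t(\cdot)=q(\cdot\mid X_{t-1},X_{t-2},\dots)$ which is Lipschitz with a nonrandom constant.

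**(D.2)** The pairs $(X_0,X_k)$, $k\ge1$, have uniformly bounded densities, and $\sum_k\sqrt{\alpha(k)}<\infty$. Here $\alpha(k)$ is the supremum of $|P(X_0\in A,X_k\in B)-P(X_0\in A)P(X_k\in B)|$ over Borel sets $A$ and $B$.

*Assumption on the kernel:*

**(K.1)** The density $K$ is bounded and $\int y^2K(y)\,dy<\infty$. We write $\mu=\int yK(y)\,dy$.

*Assumption on the bandwidth:*

**(M.1)** $nh\to\infty$ and $nh^5\to0$.

For an i.i.d. design, (D.1) follows from (H.2), with $q_t=f$.

**Theorem 1.** *Let $f(x)>0$. Assume (H.2)–(H.5), (K.1), (M.1), and either (D.1) or (D.2). Then*

$$\sqrt{nh}\,\{m_n(x)-m(x)+h\mu\,m'(x)\}\xrightarrow{d}N(0,\tau^2v).$$

**Corollary 1.** *Under the assumptions of Theorem 1, (2) holds if and only if $\mu\,m'(x)\sqrt{nh^3}\to0$. In particular, it holds for every symmetric kernel satisfying (K.1).*

The next result makes no assumption on the dependence in the design. Put $w_t=\sqrt{nh}\,\omega_{n,t}$ for $1\le t\le n$, and $w_t=0$ otherwise. For any constants $c_n$,

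$$\sqrt{nh}\,\{m_n(x)-c_n\}=\underbrace{\sum_tw_tu_t}_{S_n}+\underbrace{\sum_tw_t\{m(X_t)-c_n\}}_{B_n}. \tag{3}$$

Let $R_n(k)=\sum_tw_tw_{t+k}$. The following conditions do not involve the noise:

**(W.1)** $\max_tw_t\xrightarrow{p}0$;

**(W.2)** $R_n(0)\xrightarrow{p}v$, and $R_n(k)\xrightarrow{p}0$ for each $k\ge1$;

**(W.3)** $B_n\xrightarrow{p}0$.

**Theorem 2.** *Fix any strictly stationary design with $f(x)>0$, a measurable function $m$, a bounded kernel $K$, bandwidths $h_n$ and constants $c_n$. Then $\sqrt{nh}\,\{m_n(x)-c_n\}\xrightarrow{d}N(0,\tau^2v)$ holds for every noise process satisfying (H.3)–(H.5) if and only if (W.1)–(W.3) hold.*

With $c_n=m(x)$, Theorem 2 identifies exactly the designs for which the assertion of DGL is true for all such noise processes. Its "only if" part is not used in the proof of Theorem 1.

## 3 Intermediate results and proofs

Only the joint law of $\{X_t\}$ and $\{u_t\}$ matters, so under (H.3) we may take $\{\epsilon_t\}$ independent of the design. The letter $C$ denotes nonrandom constants, and $\|\cdot\|_1$ is the norm of $L^1$ for Lebesgue measure.

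The first lemma deals with the noise.

**Lemma 1.** *Under (H.3)–(H.5), (W.1) and (W.2), we have $S_n\xrightarrow{d}N(0,\tau^2v)$.*

**Proof.** Suppose first that the weights are nonrandom. Collecting the coefficient of each innovation gives

$$S_n=\sum_{s\in\mathbb Z}a_s\epsilon_s,\qquad a_s=\sum_{j\ge0}\lambda_jw_{s+j},$$

where the series converges absolutely almost surely by (H.4). We have $\sup_s|a_s|\le\max_tw_t\sum_j|\lambda_j|\to0$. Since $|R_n(k)|\le R_n(0)$, dominated convergence gives

$$Q_n:=\sum_sa_s^2=\sum_{j,l\ge0}\lambda_j\lambda_lR_n(|j-l|)\longrightarrow v\sum_j\lambda_j^2. \tag{4}$$

The characteristic function $\psi$ of $\epsilon_0$ satisfies $\log\psi(z)=-\frac12\sigma^2z^2(1+o(1))$ as $z\to0$. Hence, for each real $\theta$,

$$Ee^{i\theta S_n}=\prod_s\psi(\theta a_s)=\exp\{-\tfrac12\theta^2\sigma^2Q_n(1+o(1))\}\longrightarrow e^{-\theta^2\tau^2v/2}.$$

For random weights, every subsequence has a further subsequence along which the countably many limits in (W.1) and (W.2) hold almost surely. Along it, apply the above conditionally on the design, and take expectations by bounded convergence. Thus $Ee^{i\theta S_n}$ has the stated limit along the whole sequence, and Lévy's continuity theorem applies. □

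The second lemma is the only place where (D.1) or (D.2) enters. For an i.i.d. design it is immediate, with $p_n=f$.

**Lemma 2.** *Assume (H.2), and either (D.1) or (D.2). There are possibly random functions $p_n$, bounded by $C$ and Lipschitz with constant $C$, such that $p_n(x)\xrightarrow{p}f(x)$ and, for every bounded integrable $\phi$,*

*(a)* $\ E\big\{\sum_{t=1}^n\phi(X_t)-n\int\phi\,p_n\big\}^2\le Cn\|\phi\|_\infty\|\phi\|_1$;

*(b)* $\ E|\phi(X_0)\phi(X_k)|\le C\|\phi\|_1^2$ *for all $k\ge1$.*

**Proof.** A density with Lipschitz constant $L$ is bounded by $\sqrt L$. In particular, $E\phi^2(X_0)\le C\|\phi\|_\infty\|\phi\|_1$.

Under (D.1), take $p_n=n^{-1}\sum_{t=1}^nq_t$. The ergodic theorem gives $p_n(x)\to Eq_1(x)=f(x)$. The differences $\phi(X_t)-\int\phi\,q_t$ have conditional mean zero given the past, so they are orthogonal. Each has second moment at most $E\phi^2(X_0)$, which proves (a). Conditioning on the past of $X_k$ proves (b), because $q_k$ is bounded.

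Under (D.2), take $p_n=f$. Then (b) is immediate. The quantity $|\mathrm{Cov}(\phi(X_0),\phi(X_k))|$ is at most $C\|\phi\|_1^2$ by (b). It is also at most $4\alpha(k)\|\phi\|_\infty^2$, by the covariance inequality for bounded variables of Ibragimov (1962). It is therefore at most the geometric mean $C\sqrt{\alpha(k)}\,\|\phi\|_\infty\|\phi\|_1$. Summing over $k$ proves (a). □

**Proof of Theorem 1.** Take $c_n=m(x)-h\mu\,m'(x)$. By (3) and Lemma 1, it suffices to check (W.1)–(W.3). Note that (M.1) forces $h\to0$.

Let $g=g_n$ be uniformly bounded, nonrandom, integrable functions. Apply Lemma 2(a) and Chebyshev's inequality to $\phi(z)=g((x-z)/h)$, and use $|p_n(x-hy)-p_n(x)|\le Ch|y|$. This gives

$$\frac1{nh}\sum_{t=1}^ng\Big(\frac{x-X_t}h\Big)=p_n(x)\int g+O\Big(h\int|y\,g(y)|\,dy\Big)+O_p\Big(\sqrt{\frac{\|g\|_1}{nh}}\Big). \tag{5}$$

With $g=K$, (5) yields $f_n(x)\xrightarrow{p}f(x)>0$. So, with probability tending to one,

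$$w_t=\frac{K_t}{\sqrt{nh}\,f_n(x)},\qquad 1\le t\le n.$$

Since $K$ is bounded and $nh\to\infty$, (W.1) follows.

With $g=K^2$, (5) yields $R_n(0)\xrightarrow{p}f(x)\int K^2/f(x)^2=v$. For $k\ge1$, Lemma 2(b) gives $E(K_tK_{t+k})\le Ch^2$, so $R_n(k)=O_p(h)$. This is (W.2).

Finally take $g(y)=K(y)\{m(x-hy)-c_n\}$, which is uniformly bounded. Since $|g(y)|\le Ch(1+|y|)K(y)$, both $\|g\|_1$ and $\int|y\,g(y)|\,dy$ are $O(h)$. By the choice of $c_n$ and Taylor's formula,

$$\int g=\int K(y)\{m(x-hy)-m(x)+hy\,m'(x)\}\,dy=O(h^2).$$

The right side of (5) is therefore $O_p(h^2+n^{-1/2})$. Multiplying by $\sqrt{nh}/f_n(x)$ gives $B_n=O_p(\sqrt{nh^5}+\sqrt h)$, which is (W.3). □

**Proof of Corollary 1.** The statistics in Theorem 1 and in (2) differ by the constant $\mu\,m'(x)\sqrt{nh^3}$. They have the same limit law if and only if this constant tends to zero. □

**Proof of Theorem 2.** Sufficiency follows from (3) and Lemma 1. For necessity, suppose the limit law holds for every admissible noise. We test it on Gaussian and Laplace innovations.

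Let the $Z_t$ be i.i.d. $N(0,1)$ and independent of the design. The choices $u_t=\pm\sigma Z_t$ show that both $B_n\pm\sigma\sum_tw_tZ_t$ converge in law to $N(0,\sigma^2v)$. Their average is $B_n$, so for each $\delta>0$,

$$\limsup_nP(|B_n|>\delta)\le2P(\sigma\sqrt v\,|Z_0|>\delta).$$

Letting $\sigma\to0$ gives (W.3). Consequently $S_n\xrightarrow{d}N(0,\tau^2v)$ for every admissible noise.

If $\epsilon_t=Z_t$, then $Ee^{i\theta S_n}=Ee^{-\theta^2Q_n/2}$, with $Q_n$ as defined in (4). Taking $\theta^2=2$ and $\theta^2=4$ shows that the mean of $e^{-Q_n}$ tends to $e^{-\tau^2v}$ and its variance tends to zero. Hence $Q_n\xrightarrow{p}\tau^2v$. For $u_t=Z_t$ this reads $R_n(0)\xrightarrow{p}v$. For $u_t=Z_t+Z_{t-k}$ it reads $2R_n(0)+2R_n(k)\xrightarrow{p}2v$. This proves (W.2).

Now let the $u_t$ be i.i.d. with density $\frac12e^{-|y|}$, so that $\tau^2=2$ and $\psi(z)=(1+z^2)^{-1}$. Then $Ee^{iS_n}=E\prod_t(1+w_t^2)^{-1}\to e^{-v}$. Put $M_n=\max_tw_t$. Since $e^{z^2}/(1+z^2)\ge1$ for all real $z$,

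$$0\le E\Big[e^{-R_n(0)}\Big(\frac{e^{M_n^2}}{1+M_n^2}-1\Big)\Big]\le E\prod_t\frac1{1+w_t^2}-Ee^{-R_n(0)}\longrightarrow0.$$

As $R_n(0)\xrightarrow{p}v$, this forces $M_n\xrightarrow{p}0$, which is (W.1). □

## 4 Examples

**Example 1 (designs covered by Theorem 1).** Let $X_t=\xi_t+\sum_{j\ge1}\beta_j\xi_{t-j}$ with $\sum_j\beta_j^2<\infty$. Suppose the $\xi_t$ are i.i.d. with mean zero, finite variance and a Lipschitz density. This process is ergodic. Its conditional density given the past is a mixture of translates of the density of $\xi_t$, so (D.1) holds. This includes the Gaussian AR(1) design simulated by DGL, as well as long-memory designs.

In the remaining examples every printed assumption of DGL holds, but (2) fails. Unless stated otherwise, $m=0$, $K$ is the standard normal density and $h=n^{-1/4}$. The variables $\xi_t$ and $Z_t$ are all independent $N(0,1)$.

**Example 2 (stationarity of the design is not enough).** Take $X_t=\xi_0$ for all $t$, and $u_t=Z_t$. Then $m_n(x)$ is the sample mean of the $Z_t$. So $\sqrt{nh}\,m_n(x)$ has law $N(0,h)$ and tends to zero.

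The failure is not confined to such degenerate designs. Let $J$ be uniform on $\{0,1\}$ and independent of everything else. Take $X_t=\xi_{\lfloor(t+J)/2\rfloor}$ and $u_t=Z_t+Z_{t-1}$. This design is stationary, it uses each value twice, and $\alpha(k)=0$ for $k\ge2$. Chebyshev's inequality for the independent $\xi_t$ gives $f_n(x)\xrightarrow{p}f(x)$ and $R_n(0)\xrightarrow{p}v$.

In $\sum_tK_tK_{t+1}$, the pairs with equal design values contribute $\frac12\sum_tK_t^2+O(1)$. The other pairs are independent and contribute $O_p(nh^2)$. Hence $R_n(1)\xrightarrow{p}v/2$. Given the design, $S_n$ is centred normal with variance $2R_n(0)+2R_n(1)$. The limit law is therefore $N(0,3v)$, whereas (2) asserts $N(0,2v)$.

**Example 3 (the mean of the kernel matters).** Take $X_t=\xi_t$, $u_t=Z_t$, $m=\sin$ and $x=0$, and let $K$ be the $N(1,1)$ density. Then $\mu\,m'(x)\sqrt{nh^3}=n^{1/8}$. By Theorem 1, the left side of (2) tends to $-\infty$ in probability.

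**Example 4 (independence at each time is not enough).** Let $\eta$ be a fair random sign, independent of everything else. Take $X_t=\xi_t$ and $u_t=\epsilon_t=\eta\,\mathrm{sgn}(\xi_t)|Z_t|$. The $\epsilon_t$ are i.i.d. $N(0,1)$, since this is so for each value of $\eta$. For each $t$, the variables $X_t$ and $u_t$ are independent. However, Chebyshev's inequality for the i.i.d. pairs $(\xi_t,Z_t)$ gives $m_n(1)\xrightarrow{p}\eta\sqrt{2/\pi}$, so the estimator is not even consistent. This is why (H.3) is stated for the whole processes.
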